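# The Number of Spurious Maximin Points in Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the uniqueness guarantees for maximin optimization with $n$ binary weights extend beyond the squared and Huber losses. We construct a smooth convex loss that has at least $2n+\sqrt n$ spurious local maximin points in expectation, although the data are Gaussian and noiseless and the true weights satisfy the optimality condition of Chiprut, Globerson and Wiesel. This example is essentially the worst one. With Gaussian data and up to $e^{n^2}$ samples, every differentiable convex loss has at most $2n+\sqrt n\,\mathrm{polylog}(n)$ spurious points in expectation, at any noise level. The same analysis shows that binary logistic regression needs order $n\log n$ samples. With at least $n$ but $o(n\log n)$ samples, its Lagrangian typically has no local maximin point at all.

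## I. Introduction

Fitting a linear model with weights in $\{\pm1\}$ is a basic task in symbol detection and in network quantization. One scalable method dualizes the constraints $w_j^2=1$ and runs gradient descent-ascent (GDA) on the Lagrangian. The stable points of this method are local maximin points [2]. Any of the $2^n$ vertices could be such a point, so it is important to know how many are.

For least squares the answer is classical. The second order condition at a vertex coincides with the tightness condition for the semidefinite relaxation [3], and hence no local maximin point is spurious. Single-bit local search, in contrast, can have exponentially many local minima in the worst case [4], although it reaches the maximum likelihood threshold on Gaussian data from a good initialization [5].

Chiprut, Globerson and Wiesel [1] went beyond least squares. They introduced a class of *sub-quadratic* objectives $f$ and showed that, within this class, a binary $w^*$ satisfying
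$$\|\nabla f(w^*)\|_\infty<\lambda_{\min}(\nabla^2f(w^*))\tag{1}$$
is the only local maximin point. They applied the argument to Gaussian regression with the squared and Huber losses, under restrictions on the noise, and left other losses, notably the logistic loss, open. For a general convex loss we know of no earlier bound on the number of local maximin points other than $2^n$.

Counting local optima by a first moment goes back to spin glass theory [6]. The works closest to ours count stationary points of empirical risks over continuous parameters with the Kac–Rice formula [7]–[9]. We borrow their device of conditioning on $Xw$ and $Xw^*$. They obtain exponential growth rates for a fixed loss when the number of samples is proportional to $n$. Our problem is discrete, and we need polylogarithmic accuracy, uniformly in the loss.

Our aim is to find the strongest guarantee that follows from convexity and Gaussian data alone. We prove:

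- An upper bound of $2n+\sqrt n\,\mathrm{polylog}(n)$ on the expected number of spurious points.
- An example with $2n+\sqrt n$ spurious points, which matches the bound at each distance from $w^*$ up to logarithmic factors.
- A tight sample size lower bound for logistic regression.

Section II sets up the problem and states the upper bound. Section III gives the examples, Section IV treats logistic regression, and Section V discusses the assumptions. The main proofs are in the Appendix.

*Notation.* We write $\circ$ for the entrywise product, $1_I$ for the indicator vector of a set $I$, and $x_+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. We set $L=\log n$. The letters $c,C$ denote positive absolute constants that may change between lines, and $n$ is always assumed larger than an absolute constant.

## II. Convex losses with binary constraints

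Let $X\in\mathbb R^{m\times n}$ have independent standard Gaussian entries and rows $x_i^T$, and fix $w^*\in\{\pm1\}^n$. The labels $y$ may depend on $X$ only through $Xw^*$. Formally, $(Xw^*,y)$ is independent of the restriction of $X$ to $(w^*)^\perp$. This allows arbitrary independent noise, outliers and quantized labels.

The objective is $f(w)=F(Xw;y)$, where $F$ is measurable, and is convex and differentiable in its first argument. It may depend on $m$ and $n$. The main example is $f(w)=\sum_i\ell(x_i^Tw,y_i)$. The Lagrangian is
$$\mathcal L(w,z)=f(w)+\sum_jz_j(w_j^2-1).\tag{2}$$

**Definition II.1** (Local maximin [2]). A pair $(w,z)$ is a local maximin point if there is a function $h(\delta)\to0$ as $\delta\to0$ such that, for all small $\delta$ and all $\|w'-w\|,\|z'-z\|\le\delta$,
$$\min_{\|v-w\|\le h(\delta)}\mathcal L(v,z')\le\mathcal L(w,z)\le\mathcal L(w',z).$$
We call the point *spurious* if $w$ does not minimize $f$ over $\{\pm1\}^n$.

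As in [1], these points are governed by the matrix
$$H(w)=\nabla^2f(w)-\mathrm{diag}(w\circ\nabla f(w)).\tag{3}$$

**Proposition II.2.** At a local maximin point, $w$ is binary, $z=-\frac12w\circ\nabla f(w)$, and $H(w)\succeq0$ whenever the Hessian exists. Conversely, a binary $w$ with $H(w)\succ0$ is a local maximin point with this $z$.

*Proof.* The right inequality in the definition says that $w$ locally minimizes $\mathcal L(\cdot,z)$. If $w_j^2\ne1$, moving $z_j$ by $\delta\,\mathrm{sign}(w_j^2-1)$ raises $\mathcal L$ uniformly near $w$, which violates the left inequality. For binary $w$ the left inequality always holds, by taking $v=w$. The rest consists of the first and second order conditions for a local minimum. ∎

We therefore identify a point with its $w$, and call it *strict* if $H(w)\succ0$. For $f\in C^2$, strict points attract the GDA flow at every step size ratio $\varsigma>0$, since the linearized flow is $\ddot v+H\dot v+4\varsigma v=0$.

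Let $N_k$ be the number of spurious local maximin points at Hamming distance $k$ from $w^*$, and let $N=\sum_kN_k$.

**Theorem II.3** (Upper bound). For every such $F$ and $y$, and every $m\le e^{n^2}$,
$$\mathbb EN_k\le\frac{(\log n)^C}{\sqrt{\min(k,n-k)}},\qquad 2\le k\le n-2.$$
Consequently, $\mathbb EN\le2n+\sqrt n\,(\log n)^C$.

The theorem assumes no bound on the growth or curvature of the loss. The proof rests on a cancellation. Curvature of the level set of $F$ at $Xw$ helps $H(w)$ to be positive semidefinite, and we bound this help by a determinant. The same determinant is the Jacobian of a map that convexity makes injective, so it integrates out.

## III. Convex losses with many spurious points

A simple loss already shows that (1) does not imply uniqueness.

**Proposition III.1.** Let $y=Xw^*$ and $\ell(u,y)=(u-y)^2+(u-y)^4$. With probability $1-O(n^3/m)$, condition (1) holds and all $n$ neighbors of $w^*$ are strict spurious local maximin points.

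*Proof.* For $m\ge n$, almost surely $w^*$ is the only zero of $f$, its gradient vanishes, and its Hessian is $2X^TX\succ0$. We have $\mathbb Ef(w)/m=\|w-w^*\|^2+3\|w-w^*\|^4$. At the $j$th neighbor this gives $\mathbb EH/m=50I-4e_je_j^T$, while $\mathbb E\|H/m-\mathbb EH/m\|_F^2\le Cn^2/m$. Apply Chebyshev's inequality and a union bound. ∎

A more careful construction attains both terms of Theorem II.3.

**Theorem III.2** (Matching example). Let $y=Xw^*$ and $m=\lfloor e^{n^2}\rfloor$. There is a smooth loss $\ell(u,y)$, convex in $u$ and not depending on $w^*$, with the following properties.

1. With probability at least $1-2e^{-n}$, condition (1) holds, $w^*$ is the unique binary minimizer, and all $2n+1$ vertices at distance $1$, $n-1$ or $n$ from $w^*$ are strict local maximin points.
2. For $2\le k\le n-2$, we have $\mathbb EN_k\ge1/(3\sqrt{\min(k,n-k)})$.

Moreover, $\mathbb EN\ge2n+\sqrt n$. These bounds hold even if only strict points are counted.

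Thus the largest possible value of $\mathbb EN$ in the setting of Theorem II.3 is $2n+n^{1/2+o(1)}$.

## IV. Binary logistic regression

When the level sets of the loss are sufficiently curved, the proof of Theorem II.3 has room to spare and excludes distant points altogether. We apply this to the cross entropy objective
$$f(w)=\sum_i\log\bigl(1+e^{-y_ix_i^Tw/\sqrt n}\bigr),\qquad y_i\in\{\pm1\}.$$

**Theorem IV.1.** Let $n\le m\le e^{n^2}$.

1. For any label model of Section II, with probability $1-O(n^{-2})$ every local maximin point is within Hamming distance $\sqrt n$ of $w^*$ or $-w^*$.
2. Suppose the labels are drawn independently with $\mathbb P(y_i=1\mid X)=(1+e^{-x_i^Tw^*/\sqrt n})^{-1}$. Then the probability that any local maximin point exists is at most $Cm/(n\log n)$. If $m\ge Cn\log n$, then $w^*$ is a strict local maximin point with probability $1-O(1/n)$.

## V. Discussion

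The uniqueness guarantee of [1] does not extend to all convex losses, but on Gaussian data it fails by only about $2n$ points. Some assumption on the data is necessary. For $X=I$ and $F(u)=\sum_j(u_j^4+u_j)$, every vertex is a strict local maximin point.

The bound also does not extend to three quantization levels. With the constraints $w_j^3=w_j$, the matrix (3) becomes $\nabla^2f-3\,\mathrm{diag}(w\circ\nabla f)$. Take $f=\|X(w-w^*)\|^2/(2m)$ and $m\ge Cn^2$, so that $\|X^TX/m-I\|\le1/(4\sqrt n)$ with high probability. Each of the $2^n$ points with $w_j\in\{0,w_j^*\}$ then has $\|w\circ\nabla f\|_\infty\le1/4$ and is a strict local maximin point.

Theorem III.2 uses a very large sample. For polynomial sample sizes $m\ge n^4$, Proposition III.1 determines the worst case only up to a factor of two. We have not optimized constants or logarithms, and our results concern the stable points of GDA rather than its global dynamics.

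## Appendix

### Proof for Theorem II.3

The second claim follows from the first, since the distances $0,1,n-1,n$ account for $2n+2$ vertices. Replacing $w^*$ by $-w^*$ if needed, assume $2\le k\le n/2$.

Fix a vertex $w$ at distance $k$. By changing the signs of columns, take $w=1_A+1_B$ and $w^*=1_A-1_B$, where $|B|=k$. Call an event *negligible* if its probability is $O(n^{-3})/\binom nk$. Define
$$\theta=k/n,\quad\tau=2\sqrt{\theta(1-\theta)},\quad t=\Phi^{-1}(1-\theta),\quad T_0=0.8\,n\tau^{3/2},\quad T_1=2n\phi(t),$$
and $b_A=\phi(t)/(1-\theta)$, $b_B=\phi(t)/\theta$.

Pólya's inequality $(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}$ [12] implies $e^{-t^2/2}\le\tau^{3/2}$. Together with the Mills ratio bounds $\max(t,\sqrt{2/\pi})\le b_B\le t+1$, it gives
$$k\le T_1\le0.998\,T_0,\qquad n^{1/4}\le T_0\le n,\qquad b_A\le b_B\le2\sqrt L.\tag{4}$$

#### Step 1: Conditioning and convexity

Let $\mathcal F$ be generated by $y$, $X1_A$ and $X1_B$. Given $(y,Xw^*)$, the vector $Xw$ has a density. By Alexandrov's theorem, $\nabla F$ is therefore almost surely differentiable at $Xw$.

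If $\psi=\nabla F(Xw)$ vanishes, then $w$ is not spurious. All events and expectations below are restricted to $\{\psi\ne0\}$. Put
$$\nu=\psi/\|\psi\|,\quad P=I-\nu\nu^T,\quad K=P\,\nabla^2F(Xw)\,P/\|\psi\|\succeq0,\quad g=X^T\nu.$$
Write $g=\bar g_A1_A+\bar g_B1_B+\tilde g$ with $\tilde g\perp1_A,1_B$, and let $\gamma=(\bar g_A+\bar g_B)/2$. The quantities $K,\bar g_A,\bar g_B$ are $\mathcal F$-measurable. Given $\mathcal F$, the vector $\tilde g$ is standard Gaussian on $\{1_A,1_B\}^\perp$ and is independent of the restriction of $PX$ to that space.

Let $V=\{1_A,1_B,g\}^\perp$. For $v\in V$ we have $Xv\perp\nu$, so
$$v^TH(w)v/\|\psi\|=v^TX^TKXv-\sum_jg_jv_j^2.$$
Diagonalize the last sum on $V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-3}$. By interlacing, $\lambda_i$ is at least the $(i+3)$th largest entry of $g$. In this basis, a local maximin point must satisfy
$$S:=Z^TKZ-\mathrm{diag}(\lambda)\succeq0,\tag{5}$$
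where $Z$ can be taken to be a standard Gaussian $m\times(n-3)$ matrix given $(\mathcal F,g)$.

For $T>0$, let $\Lambda(T)=\log\det(I+TK)$ and $\rho_T=\Lambda(T)/T$. Note that $\rho_T$ is nonincreasing in $T$. The next lemma is a Gaussian change of variables of the kind studied by Ramer [10], applied to a shift along the normals of the level sets.

**Lemma A.1.** For each $T>0$, the variable $R_T=\exp\bigl(T(\rho_T-\gamma)-T^2/(2n\tau^2)\bigr)$ satisfies $\mathbb ER_T\le1$.

*Proof.* Condition on $(y,Xw^*)$. On $\{\nabla F\ne0\}$, let $\nu(u)=\nabla F(u)/\|\nabla F(u)\|$ and $\Theta(u)=u+T\nu(u)$. Suppose $\Theta(u)=\Theta(u')$ with $u\ne u'$. Then $\nu(u)^T(u'-u)=\|u'-u\|^2/(2T)>0$, so $F(u')>F(u)$ by convexity. By symmetry, also $F(u)>F(u')$. Hence $\Theta$ is injective. Its Jacobian at $Xw$ is $\det(I+TK)$.

The centered vector $U=Xw-(1-2\theta)Xw^*=X(2\theta1_A+2(1-\theta)1_B)$ has law $\mathcal N(0,n\tau^2I)$, and $U^T\nu=n\tau^2\gamma$. If $p$ is the conditional density of $Xw$, it follows that
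$$R_T=\det\Theta'(u)\,p(\Theta(u))/p(u)\quad\text{at }u=Xw.$$
For an injective map that is differentiable almost everywhere, the area formula [11, 3.1.8 and 3.2.5] gives $\int|\det\Theta'|\,p\circ\Theta\le1$. ∎

#### Step 2: The random matrix

In this step $K$, $\lambda$ and $T$ are fixed, and only $Z$ is random. Let $s$ be a large even absolute constant, chosen below. Set
$$\epsilon=10^{-3},\quad\epsilon_1=\epsilon^3/36,\quad\eta=\epsilon n/T,\quad M=K(I+TK)^{-1},\quad\bar\rho=\rho_{3T/2}+\frac{\epsilon_1n}{2T}.$$
For $S\succeq0$, we measure the amount of small spectrum by $\sigma(T)=\mathrm{tr}(TS+\epsilon nI)^{-1}$. Let $\mathcal S_T$ be the event $\{S\succeq0,\ \sigma(T)\ge1+\epsilon\}$. Write $Z_J$ for the columns of $Z$ indexed by $J$.

**Lemma A.2.** Let $|J|\le s$, and let $\Delta$ be a fixed diagonal matrix with $\Delta_{jj}\ge\lambda_j-\eta$ for $j\notin J$. If $Z_J^TMZ_J-\Delta_{JJ}$ has $r$ negative eigenvalues, then
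$$\mathbb P(\mathcal S_T,\ Z^TKZ\succeq\Delta\mid Z_J)\le e^{-\epsilon_1nr}.$$

*Proof.* Let $E\subset\mathbb R^J$ be the negative eigenspace. If $MZv=0$ for some nonzero $v\in E$, then $KZv=0$ and the event is empty. Otherwise $MZE$ has dimension $r$. Let $\Pi$ be the orthogonal projection onto it, and put
$$S'=Z_{J^c}^T\Pi^\perp K\Pi^\perp Z_{J^c}-\mathrm{diag}(\lambda_{J^c}).$$

Given $x\in\mathbb R^{J^c}$, choose $v\in E$ with $TMZv=-\Pi Zx$. Then $Z(v+x)=(I-TM)Zv+\Pi^\perp Zx$. Since $K(I-TM)=M$ and $\Pi^\perp MZv=0$,
$$\|K^{1/2}Z(v+x)\|^2=v^TZ^TMZv-\|\Pi Zx\|^2/T+\|K^{1/2}\Pi^\perp Zx\|^2.$$
We also have $v^TZ^TMZv\le v^T\Delta v$. So $Z^TKZ\succeq\Delta$ implies
$$S'+\eta I\succeq T^{-1}\sum_{i\le r}\xi_i\xi_i^T,$$
where the $\xi_i$ are the rows of $\Pi Z_{J^c}$ in an orthonormal basis of $MZE$. They are independent standard Gaussian vectors, independent of $S'$.

Let $Q=\chi(S')$, where $\chi(x)=1/(x_++\eta)$. Since $Q^{-1}\succeq S'+\eta I$, we obtain $\xi_i^TQ\xi_i\le T$ for all $i$.

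The matrix $S'$ differs from a principal submatrix of $S$ by a matrix of rank at most $2r$, and $\chi$ is monotone with values in $[0,1/\eta]$. On $\mathcal S_T$, interlacing thus gives
$$\mathrm{tr}\,Q\ge(1+\epsilon)T-3s/\eta\ge(1+\epsilon/2)T.$$
Now condition on $S'$ and use $\mathbb P(\xi^TQ\xi\le\mathrm{tr}\,Q-x)\le e^{-x^2/(4\,\mathrm{tr}\,Q^2)}$ [13, Lemma 1], with $x=\epsilon\,\mathrm{tr}\,Q/3$ and $\mathrm{tr}\,Q^2\le\mathrm{tr}\,Q/\eta$. Each of the $r$ independent inequalities has probability at most $e^{-\epsilon_1n}$. ∎

**Lemma A.3.** Put $\omega_j=(\bar\rho-\lambda_j)_++\eta$ and $W=\exp\bigl(-\frac T2\sum_{j\le2}(\lambda_j-\rho_T)_+\bigr)$.

- (a) $\mathbb P(\mathcal S_T)\le W+e^{-\epsilon_1n}$.
- (b) If $\lambda_1>\bar\rho$, then $\mathbb P(\mathcal S_T)\le2e^{-\epsilon_1n/16}$.
- (c) If $\lambda_s>\bar\rho$, then $\mathbb P(\mathcal S_T)\le e^{-2n}$.
- (d) If $\sum_j1/\omega_j\ge(1+4\epsilon)T$, then $\mathbb P(\mathcal S_T,\ \sigma(T)\le1+3\epsilon)\le e^{-2n}$.

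*Proof.* (a) Use Lemma A.2 with $J=\{1,2\}$ and $\Delta=\mathrm{diag}(\lambda)$. If there is no negative eigenvalue, then $Z_j^TMZ_j\ge\lambda_j$ for $j=1,2$. This has probability at most $W$ by Markov's inequality, since $\mathbb Ee^{TZ_j^TMZ_j/2}=e^{T\rho_T/2}$.

(b) The function $\Lambda'$ is convex, so
$$\rho_{3T/2}\ge\Lambda'(3T/4)\ge\mathrm{tr}\,M+\tfrac T4\,\mathrm{tr}\,M^2.\tag{6}$$
Hence $\mathbb Ee^{TZ_1^TMZ_1/8}=e^{(\Lambda(T)-\Lambda(3T/4))/2}\le e^{T\rho_{3T/2}/8}$. Argue as in (a) with $J=\{1\}$.

(c) Let $|J|=s$. The Hanson–Wright inequality [14] says that a Gaussian quadratic form with matrix $Q$ is within $C(\sqrt x\|Q\|_F+x\|Q\|)$ of its mean, except with probability $2e^{-x}$. Apply it with $x=4n$ to $\langle Q',Z_J^TMZ_J\rangle$, for $Q'$ in a $\frac12$-net of the symmetric matrices of unit Frobenius norm. The net has at most $5^{s^2}$ elements, and $\|M\|\le1/T$. So with probability at least $1-e^{-3n}$,
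$$\|Z_J^TMZ_J-(\mathrm{tr}\,M)I\|_F\le C(T\,\mathrm{tr}\,M^2+n/T),$$
with $C$ independent of $s$.

At least $s/2$ eigenvalues of $Z_J^TMZ_J$ are then within $\sqrt{2/s}$ times this bound of $\mathrm{tr}\,M$. By (6), they are below $\bar\rho$ once $s$ is large enough. We also require $\epsilon_1s\ge6$. For any $\Delta$ as in Lemma A.2 with $\Delta_{JJ}\succeq\bar\rho I$, we conclude that
$$\mathbb P(\mathcal S_T,\ Z^TKZ\succeq\Delta)\le2e^{-3n}.\tag{7}$$
Taking $J=\{1,\dots,s\}$ and $\Delta=\mathrm{diag}(\lambda)$ proves (c).

(d) Let $Y=(S+\eta I)^{-1}$. On the event in question, $\sum_j(1/\omega_j-Y_{jj})\ge\epsilon T=\epsilon^2n/\eta$, and each term is at most $1/\eta$. So at least $\epsilon^2n/2$ terms are at least $\epsilon^2/(2\eta)$.

Choose $s$ of these indices at random. Since $\|Y\|_F^2\le n/\eta^2$, the off-diagonal part of the resulting submatrix has expected squared Frobenius norm $o(\eta^{-2})$. Therefore some $J$ with $|J|=s$ satisfies $Y_{JJ}\preceq\mathrm{diag}(1/\omega_j)_{j\in J}$. This is equivalent to $S+\eta I\succeq\sum_{j\in J}\omega_je_je_j^T$, which is an inequality of the form in (7). A union bound over $J$ finishes the proof. ∎

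#### Step 3: The gradient

Lemma A.3 bounds the top of $\lambda$. We now estimate how unlikely such a bound is for $g$.

**Lemma A.4.** Let $d\ge2$, $t'\in\mathbb R$, $b=\phi(t')/\Phi(t')$, and
$$\beta_{d,t'}(a)=\bigl[\Phi(t')e^{b(a-t'-b/2)}\bigr]^d.$$
Let $q=a\mathbf 1+\tilde q$, with $\tilde q$ standard Gaussian on $\mathbf 1^\perp\subset\mathbb R^d$. For $\delta>0$ and $r\ge1$, let $\mathcal E$ be the event that $q$ has at most $r$ negative entries and none below $-\delta$. Then
$$\mathbb P(\mathcal E)\le50(1+b)(1+db\delta)^re^{2rb\delta}\beta_{d,t'}(a).$$

*Proof.* We first bound $p(a)=\mathbb P(q\ge0)$, which vanishes unless $a>0$. The law of $q$ is that of $d$ independent $\mathcal N(a-b,1)$ variables conditioned on having sum $da$. By Bayes' rule,
$$p(a)=\sqrt{2\pi d}\;e^{db^2/2}\,\Phi(a-b)^d\,p_d(da),$$
where $p_d$ is the density of the sum of $d$ such variables, each conditioned to be positive.

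As $a>0$, the Mills ratio bound gives $p_1\le1+b$. For a log-concave density, the maximum times the standard deviation lies in $[1/\sqrt{12},1]$ [15]. Hence $p_d\le\sqrt{12/d}\,(1+b)$. Log-concavity of $\Phi$ gives $\Phi(a-b)\le\Phi(t')e^{b(a-b-t')}$. Together these yield
$$p(a)\le9(1+b)\beta_{d,t'}(a).$$

Next, mix the laws of $q$ over the mean with Lebesgue measure. The resulting measure on $\mathbb R^d$ has density proportional to $\exp(-\sum_{i<j}(q_i-q_j)^2/(2d))$. Let $h=r\delta/d$ and $x=1+db\delta$. Since $\mathcal E$ is increasing, its part with mean in $[a,a+h]$ has measure at least $h\,\mathbb P(\mathcal E)$.

On this part, divide each negative entry by $x$. The map is injective, has Jacobian at least $x^{-r}$, and does not decrease the density. Its image has entries at least $-\delta/x$ and mean in $[a,a+2h]$. Thus $x^{-r}h\,\mathbb P(\mathcal E)\le2h\,p(a+2h+\delta/x)$, and the claim follows. ∎

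For a level $\rho$, write $q=\rho\mathbf 1-g$ and $a_I=\rho-\bar g_I$ for $I\in\{A,B\}$. Let $\beta_A=\beta_{n-k,t}(a_A)$ and $\beta_B=\beta_{k,-t}(a_B)$. Since $|I|b_I=T_1/2$ for both blocks,
$$\beta(\rho):=\beta_A\beta_B=\theta^k(1-\theta)^{n-k}\exp\Bigl(T_1(\rho-\gamma)-\frac{T_1^2}{2n\tau^2}\Bigr).\tag{8}$$
The exponential here has the same form as $R_{T_1}$. This is the cancellation described in Section II.

Let $\mathcal T$ be the event that $\|\tilde g_I\|^2\le20|I|L$ for both blocks and $\|\tilde g_A\|_1\ge n/L$. The first condition fails with probability at most $2n^{-4k}$, by the $\chi^2$ tail. The second fails with probability at most $2(8e/L)^{n/2}$, as one sees by adding an independent Gaussian mean to $\tilde g_A$ and bounding the volume of the $\ell_1$ ball of radius $2n/L$. So $\mathcal T^c$ is negligible.

**Lemma A.5.** Suppose $\mathcal T$ holds and $\lambda_1\le\rho$. For a block $I$ of size $d$ and $j\in I$,
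$$\Bigl(1-\frac2d\Bigr)q_j+\frac{a_I}d\ge-\frac{CL^2}n(1+|a_A|)(1+\tilde g_j^2),\tag{9}$$
$$a_I\ge-n^{-1/2}(1+|a_A|).\tag{10}$$

*Proof.* Let $\zeta$ be the vector $\mathrm{sign}(\tilde g_A)$, centered on $A$, divided by $\|\tilde g_A\|_1$ and extended by zero on $B$. Then
$$\zeta^Tg=1,\qquad\|\zeta\|_\infty\le2L/n,\qquad\sum_i|q_i|\zeta_i^2\le4L^2(1+|a_A|)/n.$$
The vector $v=e_j-1_I/d-\tilde g_j\zeta$ lies in $V$, so $\sum_iq_iv_i^2\ge0$.

In this sum, the terms without $\zeta$ give the left side of (9). The cross term vanishes if $I=B$, and equals $-2\tilde g_j(q_j\zeta_j+1/d)$ if $I=A$. The remaining term is $\tilde g_j^2\sum_iq_i\zeta_i^2$. This proves (9). Averaging (9) over $j\in I$ gives (10). ∎

**Lemma A.6.** For $\mathcal F$-measurable $\rho$ and $0\le u\le11L$,
$$\mathbb P(\mathcal T,\ \lambda_2\le\rho,\ \lambda_1\le\rho+u\mid\mathcal F)\le L^Ce^{T_0u/4}\beta(\rho).$$

*Proof.* We may assume that the event is nonempty and that $\beta(\rho)<1$. Since
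$$\log\beta(\rho)\ge-k(L+1)+\tfrac{T_1}2(a_A+a_B)-\tfrac{T_1}4(b_A+b_B),$$
(4) gives $a_A+a_B\le3L$. Combined with (10) at level $\rho+u$, this gives $|a_A|,|a_B|\le CL$.

By interlacing, $q$ has at most four negative entries. In a block of size $d\ge3$, inequality (9) at level $\rho+u$ gives
$$q_j\ge-2u-3(a_I)_+/d-CL^3(1+\tilde g_j^2)/n.$$
If $q_j=a_I-\tilde g_j$ is negative, then $|\tilde g_j|\le CL+CL^3\tilde g_j^2/n$. As $|\tilde g_j|\le\sqrt{20nL}$, this forces $|\tilde g_j|\le CL$. So no entry of the block is below $-\delta_I$, where
$$\delta_I=2u+3(a_I)_+/d+CL^5/n.$$

We claim that these conditions on block $I$ have probability at most
$$L^C(1+T_1u)^4e^{C\sqrt L\,u}\beta_I.$$
For $A$, this is Lemma A.4 with $r=4$. For $B$, note that
$$\beta_B=\bigl[\phi(b_B-t)e^{b_Ba_B}/b_B\bigr]^k\ge\bigl[e^{b_Ba_B}/(5b_B)\bigr]^k.$$
If $b_Ba_B\ge\log(5b_B)$, the claim is trivial. Otherwise, for $k\ge3$, it follows from Lemma A.4. For $k=2$, (10) gives $a_B\ge-u-CL/\sqrt n$, so the claimed bound exceeds one.

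The two blocks are independent given $\mathcal F$. Finally, $(1+T_1u)^8e^{C\sqrt L\,u}\le Ce^{T_0u/4}$ by (4). ∎

#### Step 4: Combining the estimates

Fix an absolute $\theta_0>0$ such that $\theta\le\theta_0$ implies $\tau\le\epsilon$ and $\binom nk\le e^{\epsilon_1n/32}$. We split the event (5) into two cases.

*Case 1: $\mathcal S_{T_0}$ holds.* Lemma A.3(a),(c) with $T=T_0$ give
$$\mathbb P(\mathcal S_{T_0}\mid\mathcal F,g)\le W+e^{-\epsilon_1n}\mathbf 1\{\lambda_s\le\bar\rho\}+e^{-2n}.$$
We integrate over $g$ on $\mathcal T$.

If $\lambda_1>\rho_{T_0}+10L$, then $W\le n^{-5k}$, a negligible contribution. Otherwise put $i=\lceil T_0(\lambda_2-\rho_{T_0})_+\rceil$ and $i+j=\lceil T_0(\lambda_1-\rho_{T_0})_+\rceil$, so that $W\le e^{1-i-j/2}$. Apply Lemma A.6 with $\rho=\rho_{T_0}+i/T_0$ and $u=j/T_0$. The contribution of $W$ is at most
$$L^C\beta(\rho_{T_0})\sum_{i,j\ge0}e^{-i-j/2}e^{0.998i+j/4}\le L^C\beta(\rho_{T_0}).$$

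The second term is negligible if $\theta\le\theta_0$. Suppose $\theta>\theta_0$ and $\lambda_s\le\bar\rho$. Then at most $s+2$ entries of $g$ exceed $\bar\rho$. Each block also has an entry that does not, so on $\mathcal T$ none exceeds it by more than $2\sqrt{20nL}$. By Lemma A.4, this has conditional probability at most
$$e^{o(n)}\beta(\bar\rho)\le e^{o(n)+\epsilon_1n/2}\beta(\rho_{T_0}).$$
Altogether, $\mathbb P(\mathcal S_{T_0}\cap\mathcal T\mid\mathcal F)\le L^C\beta(\rho_{T_0})+O(n^{-3})/\binom nk$.

*Case 2: $S\succeq0$ and $\sigma(T_0)<1+\epsilon$.* We show that this case is negligible.

Let $\Omega=4\sqrt{m+n}$. Except with probability $2e^{-2n}$, we have $\|X\|\le\Omega$ and, by Lemma A.1, $R_{1/\Omega}\le e^{2n}$. Then $\Lambda(1/\Omega)\le3n$, so at most $n/2$ eigenvalues of $K$ exceed $e^6\Omega$. It follows that $S$ has at least $n/2-3$ eigenvalues below $C\Omega^3$, and $\sigma(T)\ge2$ for $T\le\Omega^{-3}$.

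Since $\sigma(T/(1+\epsilon))\le(1+\epsilon)\sigma(T)$ and $m\le e^{n^2}$, one of the first $Cn^2$ values $T=T_0(1+\epsilon)^{-i}$ satisfies
$$1+\epsilon\le\sigma(T)\le1+3\epsilon.$$
Fix such a grid value. The exceptional events below remain negligible after a union bound over the grid.

Take $a_I$ at level $\bar\rho$, and put $\alpha_I=Ta_I/n$. By Lemma A.3(c),(d) and interlacing, we may assume that at most $s+2$ entries of $g$ exceed $\bar\rho$ and that
$$\sum_{j=1}^n\frac1{(\bar\rho-g_j)_++\eta}\le(1+5\epsilon)T.$$
On $\mathcal T$, deleting those entries changes the mean of a block of size at least $\theta_0n$ by $o(1)$. Jensen's inequality on the remaining entries gives
$$\sum_{I:\,|I|\ge\theta_0n}\frac{|I|/n}{\alpha_I+2\epsilon}\le1+6\epsilon,$$
with positive denominators.

If $\theta>\theta_0$, Cauchy–Schwarz gives
$$(\alpha_A+\alpha_B+4\epsilon)(1+6\epsilon)\ge(\sqrt\theta+\sqrt{1-\theta})^2=1+\tau.$$
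If $\theta\le\theta_0$, the term for $A$ gives $\alpha_A\ge0.99$. By Lemma A.3(b) we may then also assume $\lambda_1\le\bar\rho$, and (10) gives $\alpha_B\ge-n^{-1/2}(1+\alpha_A)$.

In both situations $\alpha_A+\alpha_B\ge0.98(1+\tau)$. Therefore
$$T(\rho_{3T/2}-\gamma)=\tfrac n2(\alpha_A+\alpha_B-\epsilon_1)\ge0.48\,n(1+\tau),$$
and
$$\log R_{3T/2}\ge0.72\,n(1+\tau)-\frac{9T_0^2}{8n\tau^2}=0.72\,n.$$
By Lemma A.1 this has probability at most $e^{-0.72n}$. It is negligible because $0.72>\log2$.

*Conclusion.* Let $D=T_1(\rho_{T_1}-\rho_{T_0})$, which is nonnegative and $\mathcal F$-measurable. By (8),
$$\beta(\rho_{T_0})=\theta^k(1-\theta)^{n-k}R_{T_1}e^{-D}.$$
We have $\mathbb ER_{T_1}\le1$ and $\binom nk\theta^k(1-\theta)^{n-k}\le1/\sqrt k$. Hence, for every $x\ge0$,
$$\binom nk\,\mathbb P(w\text{ is local maximin},\ \psi\ne0,\ D\ge x)\le\frac{L^Ce^{-x}}{\sqrt k}+O(n^{-3}).\tag{11}$$
Taking $x=0$ proves the theorem. ∎

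### Proof for Theorem III.2

By symmetry, take $w^*=\mathbf 1$. Set $\mu_0=\mu_1=n$, $\mu_{n-1}=\mu_n=-n$, and $\mu_k=\Phi^{-1}(1-k/n)$ for the other $k$. Choose $\Psi(x)=\sum_{p=0}^{3n+2}c_pe^{-px/n}$ such that, for $k=0,\dots,n$,
$$\Psi(k)=2n^2\,\mathbf 1\{k>0\},\qquad\Psi'(k)=2\mu_k,\qquad\Psi''(k)=6n.$$
This is Hermite interpolation in the variable $e^{-x/n}$. The nodes lie in $[1/e,1]$ and are at least $1/(3n)$ apart, so Newton's divided differences give $\sum_p|c_p|\le n^{Cn}$. With $\Gamma=\sum_p|c_p|p/(2n)$, define
$$\ell(u,y)=\sum_pc_p\cos\Bigl(\sqrt{\tfrac p{2n}}\,(u-y)\Bigr)+\Gamma u^2+\frac n4u^4+\sqrt m\,u.$$
The choice of $\Gamma$ makes $\ell$ convex in $u$.

The last term contributes exactly $h^Tw$ to $f(w)/m$, where $h=m^{-1/2}\sum_ix_i$ is standard Gaussian. The other terms have expectation
$$\Psi\bigl(\|w-w^*\|^2/4\bigr)+\Gamma\|w\|^2+\tfrac{3n}4\|w\|^4.$$
At each vertex, their value, gradient and Hessian deviate from those of this expectation with mean square at most $n^{Cn}/m$. So with probability at least $1-2e^{-n}$, all these deviations are at most $e^{-n}$, and $\|h\|_\infty\le n/2$. We work on this event.

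The values of $\Psi$ make $w^*$ the unique binary minimizer. Up to errors $O(e^{-n})$,
$$\nabla f(w^*)/m=(2\Gamma+3n^2)\mathbf 1+h,\qquad\nabla^2f(w^*)/m\succeq(2\Gamma+3n^2+n)I,$$
so (1) holds. At a vertex $w=1_A-1_B$ with $|B|=k$, differentiation gives
$$H(w)/m=\mathrm{diag}\bigl(w\circ(\mu_k\mathbf 1-h)\bigr)+6n\bigl(1_B1_B^T+ww^T\bigr)+O(e^{-n}).$$
The middle term dominates each of $3n1_A1_A^T$ and $3n1_B1_B^T$, since $1_A=w+1_B$.

For $k\in\{1,n-1,n\}$, the diagonal entries are at least $n/2$ on the large block and at least $-3n/2$ on the singleton block, if there is one. Hence $H(w)\succ0$, which proves the first property.

For $2\le k\le n-2$, suppose exactly $k$ entries of $h$ exceed $\mu_k$ and none is within $n^{-4}$ of it. Taking $B$ to be the set of those $k$ entries gives $H(w)\succ0$. By Stirling's bound, this happens with probability at least
$$\binom nk\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}-O(n^{-3})\ge\frac1{\sqrt{8k(1-k/n)}}-O(n^{-3}).$$
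This proves the second property. The right side sums to $(\pi/\sqrt8-o(1))\sqrt n>1.1\sqrt n$, so $\mathbb EN\ge2n+\sqrt n$. ∎

### Proof for Theorem IV.1

*Part 1.* Here $0<\|\psi\|\le\sqrt{m/n}$ always. Except with probability $e^{-2n}$, we have $\|X\|\le6\sqrt m$. Then every vertex has at least $m/2$ indices with $|x_i^Tw|\le9\sqrt n$, and at those indices the loss has second derivative at least $c/n$. So at least $m/2-1$ of the eigenvalues $\kappa_i$ of $K$ are at least $c/\sqrt{mn}$.

Since $\rho_T=\sum_i\int_0^1\kappa_i(1+xT\kappa_i)^{-1}dx$, (4) gives
$$D\ge\frac{T_1(T_0-T_1)}2\sum_i\Bigl(\frac{\kappa_i}{1+n\kappa_i}\Bigr)^2\ge c\,k\,(k/n)^{3/4}.$$
For $\sqrt n\le k\le n/2$, this is at least $cn^{1/8}$. Sum (11) over these $k$ with $x=cn^{1/8}$, for both $w^*$ and $-w^*$.

*Part 2.* Let $p$ be the probability that a local maximin point exists. By symmetry it does not depend on $w^*$. Consider the estimator that outputs the lexicographically first such point, if there is one. By Part 1, it is within distance $\sqrt n$ of $\pm w^*$ with probability at least $p-O(n^{-2})$. Call this success.

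Draw $w^*$ uniformly among the vertices with $d=\lceil n^{3/4}\rceil$ negative entries. Logistic labels with logits $a,b$ have Kullback–Leibler divergence at most $(a-b)^2/8$. Comparing with the law under the weights $\mathbf 1$ shows that the mutual information between $w^*$ and the data is at most $md/(2n)$. Any fixed output succeeds with prior probability at most
$$p_0=2(n+1)^{\sqrt n}\Big/\binom nd\le e^{-dL/5}.$$
Fano's inequality in the form of [16] bounds the success probability by $(\text{information}+\log2)/\log(1/p_0)$. Hence $p\le Cm/(nL)$.

For the converse, each entry of $\sqrt n\,\nabla f(w^*)$ is a sum of $m$ independent centered sub-Gaussian variables. Thus $\|\nabla f(w^*)\|_\infty\le C\sqrt{mL/n}$ with probability $1-O(1/n)$. The matrix $n\nabla^2f(w^*)$ is a sum of $m$ independent outer products of sub-Gaussian vectors whose second moment is at least $cI$. For $m\ge Cn$, covariance concentration [14] gives $\nabla^2f(w^*)\succeq(cm/n)I$ with probability at least $1-2e^{-n}$. For $m\ge CnL$, these two bounds imply $H(w^*)\succ0$. ∎
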